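# Generative Models of Huge Graphs under Subgraph Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Livni-Navon and Reingold (CCC 2023) learn generative models of an exponentially large graph that fool distinguishers who see one random entry of its adjacency matrix. Such a distinguisher cannot count triangles. We ask for models that fool distinguishers who see the whole subgraph induced on $q$ random vertices, together with the names of these vertices.

We give a learner for this task, for every graph and every $r$-uniform hypergraph. For constant $q$ and error $\varepsilon$, a graph has a model that is larger than the distinguishers by a factor of $\exp(O(\varepsilon^{-2}))$. For hypergraphs with $a$-bit edge labels and constant error, the factor is $\exp(O(a^{2^{r-1}}))$. This is a single exponential for every uniformity, whereas hypergraph regularity leads to towers. Under an average-case form of the Exponential Time Hypothesis, the exponents $2$ and $2^{r-1}$ are both optimal, the first already for $q=3$.

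## 1 Introduction

A generative model of a network is often judged by its small subgraphs. One asks whether it has the right number of triangles, and whether this remains true inside each recognizable group of people. Such questions compare several entries of the adjacency matrix, and they may depend on who the vertices are.

Hu, Livni-Navon and Reingold [HLR23] gave a complexity-theoretic meaning to modeling a single huge object. A model is an efficiently implemented distribution over objects, and no distinguisher in a given class should tell it apart from the target. Their learners for graphs handle distinguishers that see one random entry or one random edge. They also prove that distinguishers who choose their own entries cannot be fooled efficiently.

Small subgraphs fall between these two results. Let the target be the complete bipartite graph between a random set of vertices and its complement. No small circuit predicts an entry of this graph, so $G(N,1/2)$ is a valid model against single-entry distinguishers. Yet one triple in eight is a triangle in the model, and the target has no triangles.

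| Target | The distinguisher sees | Overhead achieved | Overhead required |
|---|---|---|---|
| Graph [HLR23] | one entry | $\mathrm{poly}(1/\varepsilon)$ | |
| Graph | $q\ge3$ vertices | $\exp(O(\varepsilon^{-2}))$ | $\exp(\varepsilon^{-2+o(1)})$ |
| $r$-uniform hypergraph | $q$ vertices | $\exp(O(\varepsilon^{-(2^r-2)}))$ | $\exp(\varepsilon^{-\Omega(2^r)})$ |
| The same with $a$-bit labels, constant $\varepsilon$ | $q$ vertices | $\exp(O(a^{2^{r-1}}))$ | $\exp(a^{2^{r-1}-o(1)})$ |

*Table 1: Model size divided by distinguisher size, up to logarithmic factors, for constant $r$ and $q$. The last column assumes Hypothesis $H_\alpha$ of Section 4 for every $\alpha<1$.*

### 1.1 Overall Goal: Models with Indistinguishable Subgraphs

The target $f^*$ assigns a label in $\{0,1\}^a$ to each $r$-subset of $V=\{0,1\}^n$. Bit-string functions are the case $r=1$, and graphs are the case $r=2$, $a=1$. A distinguisher is a circuit that receives $q$ random vertices and the labels of all $r$-sets among them. Our question is:

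> Does every target have a model that fools these distinguishers, can it be learned, and how large must it be?

The difficulty comes from the names. If distinguishers ignore them, a blow-up of a random sample of the target is a good model. If they read them, the model must give each vertex hidden attributes, such as its side in the example above. These attributes must be correctly correlated with the name and with each other.

### 1.2 Our Results

#### Learning with Subgraph Access

As in [HLR23], the learner uses an *auditor*, which finds a successful distinguisher whenever the class contains one.

**Theorem 1.1** (Informal statement of Theorem 3.1). *Fix $r$. Suppose that a class of size-$W$ distinguishers on $q$ vertices has an auditor with advantage $\gamma$. Then a learner making $\mathrm{poly}(a,q,1/\gamma)$ calls to the auditor finds, for any target, an indistinguishable model of size*
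$$\exp\!\big(O(\lambda^{2^{r-1}-1}a^{2^{r-1}})\big)\cdot\mathrm{poly}(\lambda a)\cdot\tilde O(W),\qquad\lambda=O(q^{3r}/\gamma^2).$$

In our model each edge chooses its own label by multiplicative weights. It scores a candidate label by completing itself to a $q$-vertex sample with a few fixed *anchor* vertices and running a distinguisher. For this it needs the labels of the other edges in that sample. Each of them meets the given edge in at most $r-1$ vertices, so their labels can be stored as hidden attributes of smaller sets. Learning these attributes is the same problem with $r-1$ in place of $r$ and with the label length squared.

#### A Regularity Lemma for Hypergraphs

The model can be replaced by a single object. This extends the regularity lemma of Trevisan, Tulsiani and Vadhan [TTV09] from one entry to a whole induced subgraph.

**Corollary 1.2** (Informal statement of Corollary 3.3). *For fixed $r$, every $r$-uniform hypergraph is $\varepsilon$-indistinguishable, to all size-$W$ distinguishers on $q$ vertices, from one hypergraph computed by a circuit of size $2^{\mathrm{poly}(q/\varepsilon)}\mathrm{poly}(W)$.*

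#### Impossibility Results

**Theorem 1.3** (Informal statement of Theorem 4.1). *Under an average-case form of the Exponential Time Hypothesis (ETH), the lower bounds in Table 1 hold. They hold even for one known distinguisher and a computationally unbounded learner.*

Thus a third vertex raises the cost of modeling a graph from $\mathrm{poly}(1/\varepsilon)$ to about $\exp(\varepsilon^{-2})$, and each squaring in our construction is necessary. Some assumption is needed here, because the overhead is polynomial if $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Remark 3.1).

Under the ordinary randomized ETH, our learner also has the optimal exponent of $a$ among learners that see the target only through the auditor (Theorem 4.7). The same proof determines the complexity of multi-prover games in which each prover sees $r$ of the verifier's independent challenges.

For unlabeled hypergraphs with $r\ge3$, we determine the exponent of $1/\varepsilon$ only up to a constant factor. Since the error is additive, our results concern dense objects.

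### 1.3 Related Work

Beginning with [TTV09] and outcome indistinguishability [DKRRY21], simulation theorems have mostly treated one labeled sample or several independent ones. Recent examples are [MPV25, DT26], and [FP26] treats online generation. For $r=q=1$, our problem is leakage simulation, where the overhead is $2^{O(a)}$ [JP14, VZ13, CCL18]. Our use of multiplicative weights for simulation follows [VZ13]. We know of no earlier theorem of this kind for overlapping entries, even for three vertices of a graph.

For graphs, our bound has the same form as the number of parts in the weak regularity lemma [FK99], which is optimal [CF12]. A lower bound on the number of parts does not bound circuit size, since a small circuit can compute a partition with exponentially many parts. Strong hypergraph regularity requires Ackermann-type bounds [MS19]. The weaker version in [KM15] gives towers whose height grows with $r$. Carenini and Seth [CS26] recently obtained polynomial bounds for a related question about sample complexity, namely passing from testing to distance estimation in dense graphs.

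Choosing labels by their response to a random sample goes back to algorithms for dense constraint satisfaction [AKK99, GGR98, MS08]. Giving every small set its own randomness is the form of the Aldous–Hoover representation, which Austin and Tao [AT10] use together with sampled vertices to repair hypergraphs.

The closest complexity result is by Aaronson, Impagliazzo and Moshkovitz [AIM14], who prove the case $r=1$ of our statement about games. Our lower bounds use the square-root recursion of Ben-Sasson and Sudan [BS08], the bivariate test of [PS94], and the line-against-line check of [AW09]. The new point there is that one more challenge per prover suffices to square the length of the committed message. For graphs we use a random embedding of $\ell_2$ into $\ell_1$. Such embeddings also appear in hardness proofs for matrix norms [BGGLT19].

## 2 Preliminaries

The uniformity $r\ge1$ is fixed, and implicit constants and degrees of polynomials may depend on it. We write $V=\{0,1\}^n$ and $N=2^n$, and we assume $q\ge r$ and $N\ge q^2$. Circuit size counts input wires.

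**Objects.** A *$(k,a)$-labeling* assigns a string in $\{0,1\}^a$ to every subset of $V$ with at most $k$ elements, including the empty set. We treat an $r$-uniform hypergraph with $a$-bit labels as an $(r,a)$-labeling whose labels on smaller sets are ignored. A *model* is a distribution over labelings.

**Definition 2.1** (Subgraph access). A sample from $f$ is a pair $(X,f|_X)$. Here $X$ is a uniformly random $q$-subset of $V$, listed in random order, and $f|_X$ is the restriction of $f$ to subsets of $X$. *Entry access* to $f$ means the ability to ask for the label of any set.

**Indistinguishability.** A *distinguisher* $D$ is a randomized circuit that receives one sample and outputs a bit. We count the order of $X$ among its coins $\omega$, and write its output as $D(X,f;\omega)$. Let $D(f)$ be the probability that the output is $1$, and let $D(M)=\mathbb E_{f\sim M}D(f)$. Distinguishers that take $s$ samples are covered, up to an error of $(sq)^2/N$, by replacing $q$ with $sq$.

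**Definition 2.2** (Indistinguishability). A model $M$ is *$\varepsilon$-indistinguishable* from $f^*$ with respect to a class $\mathcal D$ if $|D(f^*)-D(M)|\le\varepsilon$ for all $D\in\mathcal D$.

**Implementations and learning.** An *implementation* of $M$ is a circuit that maps a seed and an $r$-set to a label, such that a uniform seed defines a hypergraph distributed as $M$. It provides subgraph access by evaluating the labels on a random $X$. The definition in [HLR23] asks only for samples, although the sample-access models constructed there can also be evaluated at any given entry. Our lower bounds use this ability.

An *$(\varepsilon,\delta)$-learner* outputs, for every target and with probability at least $1-\delta$, an implementation of an $\varepsilon$-indistinguishable model.

**Multiplicative weights.** We use the following standard guarantee.

**Lemma 2.1** ([FS97]; [CL06, Theorem 2.2]). *There is a deterministic algorithm that, given $u_1,\dots,u_{j-1}:\{0,1\}^a\to\{0,1\}$ with $j\le m$, computes in time $\mathrm{poly}(m,2^a)$ a distribution $p_j$ on $\{0,1\}^a$ that can be sampled with $O(a+\log m)$ random bits. For every sequence $u_1,\dots,u_m$ and every $b^*$,*
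$$\frac1m\sum_{j=1}^m\Big(u_j(b^*)-\mathbb E_{b\sim p_j}u_j(b)\Big)\le\sqrt{a/m}.$$

The exact algorithm achieves $\sqrt{a\ln2/(2m)}$. The slack allows each $p_j$ to be rounded by $0.4\sqrt{a/m}$ in total variation distance.

## 3 Learning Hypergraphs with Subgraph Access

Let $\mathcal D$ be a class of distinguishers of size at most $W$.

**Definition 3.1** (Auditor). An *$(\varepsilon,\gamma,\delta')$-auditor* for $\mathcal D$ receives samples from $f^*$ and from independent draws of a model $M$. It outputs either "pass" or a distinguisher $D$ of size at most $W$, not necessarily in $\mathcal D$. Its answer is valid with probability at least $1-\delta'$. Here "pass" is valid if $M$ is $\varepsilon$-indistinguishable from $f^*$, and $D$ is valid if $D(f^*)-D(M)\ge\gamma$.

A weak agnostic learner for telling real samples from generated ones gives an auditor, since the advantage of its output can be estimated. Our parameters are
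$$B=\sum_{k=0}^r\binom qk,\qquad\mu=\left\lceil\frac{16B^2(r+1)^2}{\gamma^2}\right\rceil,\qquad\lambda=2B\mu,\qquad a_k=\frac{(\lambda a)^{2^{r-k}}}{\lambda}.\tag{1}$$
Thus $a_r=a$ and $a_{k-1}=\lambda a_k^2$.

**Theorem 3.1.** *Let $\gamma\le\varepsilon$ and $\delta'\le\frac19\delta^2(\lambda a)^{-2^{r+1}}$. Suppose that $\mathcal D$ has an $(\varepsilon,\gamma,\delta')$-auditor with running time $W'$. Then there is a $(2\varepsilon,\delta)$-learner, with respect to $\mathcal D$, for all $r$-uniform hypergraphs with $a$-bit labels. It makes $\mathrm{poly}(\lambda a)\log(3/\delta)$ calls to the auditor and outputs an implementation of size*
$$2^{O(a_1)}\,\mathrm{poly}(\lambda a)\,\tilde O\big(W+\log(1/\delta)\big).$$
*It sees the target only through the auditor and runs in time $2^{O(a_0)}\mathrm{poly}(W,W',\log(1/\delta))$. If it also has entry access to the target, the time drops to $2^{O(a_1)}\mathrm{poly}(\lambda a,W,W',\log(1/\delta))$.*

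The theorem rests on an online problem. In round $t=1,\dots,T$, a player announces a model $M_t$. An adversary, who may know everything that has happened so far, then names a distinguisher $D_t$. The player's *regret* against a labeling $f^*$, fixed in advance, is
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\big(D_t(f^*)-D_t(M_t)\big)\Big].$$

Call a model *layered* if it has the following form. It draws a *root label* $\sigma\in\{0,1\}^{a_0}$ from an explicitly given distribution. It also draws an independent uniform seed of $\mathrm{poly}(\lambda a)$ bits for every nonempty set of at most $r$ vertices. One circuit then computes the label of a set $e$ from $e$, $\sigma$ and the seeds of the subsets of $e$.

**Lemma 3.2** (Online learning of labelings). *There is a player for $(r,a)$-labelings that plays $T\le(\lambda a)^{2^{r+1}}$ rounds, announces layered models, and has regret at most $\gamma/2$ against every labeling and every adversary. If the adversary's distinguishers have size at most $W$, then the models' circuits have size $2^{O(a_1)}\mathrm{poly}(\lambda a)W$, and the player runs in time $2^{O(a_0)}\mathrm{poly}(W)$.*

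*A player with entry access to $f^*$ achieves the same regret against $f^*$ with deterministic root labels, in time $2^{O(a_1)}\mathrm{poly}(\lambda a,W)$.*

We derive the theorem and the regularity lemma from Lemma 3.2, and then prove the lemma in three steps.

*Proof of Theorem 3.1.* Run the player with the auditor as its adversary, and stop at the first "pass". For the analysis, let the adversary play a constant distinguisher from the first "pass" or invalid answer onward. Every term in the regret is then nonnegative. If neither event occurs, every term is at least $\gamma$. By Markov's inequality, this happens with probability at most $1/2$.

Perform up to $\lceil\log_2(3/\delta)\rceil\le3/\delta$ independent runs. The probability of any invalid answer is at most $3T\delta'/\delta\le\delta/3$. So with probability at least $1-2\delta/3$ we obtain an $\varepsilon$-indistinguishable layered model.

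To implement it, draw $O((W\log W+\log(3/\delta))/\varepsilon^2)$ root labels, and use the uniform distribution on this list as the new root distribution. We have $|\mathcal D|\le2^{O(W\log W)}$. By Hoeffding's inequality, except with probability $\delta/3$, no acceptance probability changes by more than $\varepsilon$.

Finally, generate the seeds with a $B$-wise independent hash function, which has circuit size $\mathrm{poly}(\lambda a)\tilde O(n)$. A sample involves at most $B$ seeds, so its distribution does not change. ∎

**Corollary 3.3** (Regularity lemma). *Take $\gamma=\varepsilon/2$ in (1). For every $f^*$ and $W$ there is a hypergraph $f$, computed by a circuit of size $2^{O(a_1)}\mathrm{poly}(\lambda a,W)$, such that $|D(f^*)-D(f)|\le\varepsilon$ for every distinguisher $D$ of size at most $W$.*

*Proof.* Run the player with entry access against the adversary who names the best size-$W$ distinguisher or complement of one. By the regret bound, with positive probability some announced model $M$ is $\varepsilon/2$-indistinguishable. Its root label is fixed.

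Group the seeds by the largest vertex of their set. Changing one group changes $D(f)$ by at most $q/N$. McDiarmid's inequality gives the tail bound $2\exp(-2t^2N/q^2)$, and hence
$$\mathbb E_{f\sim M}\big(D(f)-D(M)\big)^{2s}\le(sq^2/N)^s.$$
This moment is unchanged if the seeds come from a $2sB$-wise independent hash function.

Choose $s=O(W\log W)$ so that there are fewer than $2^s$ distinguishers. If $N\ge8sq^2/\varepsilon^2$, each of them deviates by more than $\varepsilon/2$ with probability at most $2^{-s}$. Some hash function therefore works for all of them. If $N$ is smaller, the truth table of $f^*$ has size $\mathrm{poly}(\lambda a,W)$, and we take $f=f^*$. ∎

### 3.1 Step 1: Decoding Labels from Smaller Sets

For $k=0,\dots,r$ we construct a player $P_k$ for $(k,a_k)$-labelings. Put $m=\mu a_k$. The rounds of $P_k$ are divided into $m$ blocks of equal length. At the end of block $j$ it records:

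- a distinguisher $\hat D_j$, chosen uniformly from the rounds of the block;
- fresh coins $\omega_j$ for $\hat D_j$;
- a fresh uniformly random set $Z_j$ of $q-k$ anchor vertices.

**Hidden labels.** Let $g$ be a $(k-1,a_{k-1})$-labeling. We divide each label $g(c)$ into fields of $a_k$ bits. There is one field $g(c)[0]$. There is also a field $g(c)[i,Y]$ for each $i\in[m]$ and each $Y\subseteq Z_i$ with $|Y|\le k$, where $Y$ is specified by its positions in $Z_i$. The fields fit because $a_k(1+Bm)\le\lambda a_k^2=a_{k-1}$.

For a $k$-set $e$ and a candidate label $b$, we define a score $u^g_{i,e}(b)\in\{0,1\}$. If $e$ meets $Z_i$, the score is $0$. Otherwise we label the subsets of $X=e\cup Z_i$. The set $e$ receives $b$, and every other $c\subseteq X$ with $|c|\le k$ receives
$$g(c\cap e)[i,\,c\cap Z_i].$$
This is defined because $|c\cap e|\le k-1$. The score is the output of $\hat D_i$ on this sample with coins $\omega_i$.

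**Decoder.** In block $j$, the decoder $\Phi_j$ maps $g$ to a random $(k,a_k)$-labeling:

1. A set $c$ with $|c|<k$ receives $g(c)[0]$.
2. A $k$-set $e$ applies Lemma 2.1 to $u^g_{1,e},\dots,u^g_{j-1,e}$, and samples its label from the resulting distribution using its own seed.

The restriction of $\Phi_j(g)$ to a set $X$ can be generated from $(X,g|_X)$. So each distinguisher $D$ gives a distinguisher $D\circ\Phi_j$ for $(k-1,a_{k-1})$-labelings, which decodes its sample with fresh seeds and runs $D$. It satisfies $(D\circ\Phi_j)(g)=D(\Phi_j(g))$.

**Learning algorithm.** In block $j$, the player $P_k$ runs a fresh copy of $P_{k-1}$ to completion. When the copy announces $M'$, it announces $\Phi_j(M')$. When the adversary names $D$, it passes $D\circ\Phi_j$ to the copy.

For $k=0$, the only set is $e=\emptyset$ and there is no $g$. A block is then a single round, in which $P_0$ announces the distribution produced by $\Phi_j$. This is the distribution of the root label.

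Unrolling the recursion shows that $P_r$ announces layered models. It plays $\prod_{k=0}^r\mu a_k\le(\lambda a)^{2^{r+1}}$ rounds.

### 3.2 Step 2: Bounding the Regret

We show by induction that $P_k$ has regret at most $(k+1)\cdot2B/\sqrt\mu$. For $k=r$ this is at most $\gamma/2$, by (1).

Fix a $(k,a_k)$-labeling $f^*$. For the analysis, we define hidden labelings $g^*_j$ and hybrid labelings $h_j$, in the order $g_1^*,h_1,g_2^*,h_2,\dots$. Set
$$g_j^*(c)[0]=f^*(c),\qquad g_j^*(c)[i,Y]=h_i(c\cup Y)\quad\text{for }i<j\text{ and }|c\cup Y|\le k,$$
and set all other fields to zero. Let $p_{j,e}$ be the distribution of the label of $e$ under $\Phi_j(g_j^*)$.

The hybrid $h_j$ uses fresh randomness, independent of block $j$ and of what is recorded at its end. Draw $\theta\in[0,1]$ uniformly. On sets with fewer than $k$ elements, $h_j$ equals $f^*$. Each $k$-set $e$ independently receives $f^*(e)$ with probability $\theta$, and a draw from $p_{j,e}$ otherwise. We write $h^{e\to b}$ for $h$ with the label of $e$ changed to $b$.

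**Claim 3.4.** *Condition on everything before block $j$. For every distinguisher $D$,*
$$D(f^*)-D(\Phi_j(g_j^*))=\binom qk\,\mathbb E\Big[D\big(X,h_j^{e\to f^*(e)};\omega\big)-D\big(X,h_j^{e\to b};\omega\big)\Big].$$
*The expectation is over $h_j$, the coins $\omega$, a uniform $q$-set $X$, a uniform $k$-subset $e$ of $X$, and $b\sim p_{j,e}$.*

*Proof.* Let $F(\theta)=\mathbb E[D(h_j)\mid\theta]$. Then $F(1)=D(f^*)$ and $F(0)=D(\Phi_j(g_j^*))$. For fixed $X$ and $\omega$, the acceptance probability is multilinear in the label distributions of the $k$-subsets of $X$. The distribution at $e$ has derivative $\mathbf 1_{f^*(e)}-p_{j,e}$ with respect to $\theta$. By the product rule, $F'(\theta)$ is the right-hand side conditioned on $\theta$. Integrate over $\theta$. ∎

For all $j'>j$, the decoder applied to $g^*_{j'}$ computes the same $j$-th score at $e$, namely
$$u_{j,e}(b)=\mathbf 1[e\cap Z_j=\emptyset]\cdot\hat D_j\big(e\cup Z_j,\,h_j^{e\to b};\,\omega_j\big).$$
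We use this formula also for $j=m$. Then $p_{1,e},\dots,p_{m,e}$ is exactly the output of Lemma 2.1 on $u_{1,e},\dots,u_{m,e}$. So for every $e$ and every outcome of the randomness,
$$\frac1m\sum_{j=1}^m\Big(u_{j,e}(f^*(e))-\mathbb E_{b\sim p_{j,e}}u_{j,e}(b)\Big)\le\frac1{\sqrt\mu}.\tag{2}$$

Take the expectation of (2), with $e$ a uniformly random $k$-set. The sets $e$ and $Z_j$ are disjoint with probability $\kappa\ge1-k(q-k)/N\ge1/2$. Given that they are disjoint, $(e\cup Z_j,e)$ is distributed as $(X,e)$ in Claim 3.4. Moreover, given the past, $\hat D_j$ is independent of $Z_j$ and $h_j$, and its coins are fresh. Therefore
$$\mathbb E\Big[\frac1m\sum_{j=1}^m\big(\hat D_j(f^*)-\hat D_j(\Phi_j(g_j^*))\big)\Big]\le\frac{\binom qk}{\kappa\sqrt\mu}\le\frac{2B}{\sqrt\mu}.\tag{3}$$

For a round $t$ in block $j$, write $M_t=\Phi_j(M'_t)$ and
$$D_t(f^*)-D_t(M_t)=\Big(D_t(f^*)-D_t(\Phi_j(g_j^*))\Big)+\Big((D_t\circ\Phi_j)(g_j^*)-(D_t\circ\Phi_j)(M'_t)\Big).$$
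Since $\hat D_j$ is uniform within its block, (3) bounds the expected average of the first term.

The second term is zero for $k=0$. For $k\ge1$, the labeling $g_j^*$ is determined before the $j$-th copy of $P_{k-1}$ starts. The induction hypothesis therefore applies conditionally on the past, and bounds the expected average of the second term over the block by $k\cdot2B/\sqrt\mu$. This completes the induction.

### 3.3 Step 3: Efficiency and Entry Access

Let $W_k$ bound the size of the distinguishers received by $P_k$, so that $W_r=W$. Decoding one $k$-set requires at most $m2^{a_k}$ scores and one use of Lemma 2.1. Its cost is $2^{O(a_k)}\mathrm{poly}(\lambda a)W_k$. A sample contains at most $B$ sets, so
$$W_{k-1}\le2^{O(a_k)}\mathrm{poly}(\lambda a)W_k.$$

Given the root label, we compute the label of an $r$-set by decoding its nonempty subsets in order of size. Since $a_1+\dots+a_r\le2a_1$, this takes a circuit of size $2^{O(a_1)}\mathrm{poly}(\lambda a)W$. The player $P_0$ evaluates a circuit of size $W_0$ on $2^{a_0}$ labels in each round. The total time is therefore $2^{O(a_0)}\mathrm{poly}(W)$.

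Now suppose that $P_k$ has entry access to $f^*$. For $k=0$, it announces the single label $f^*(\emptyset)$ for one round and has no regret. For $k\ge1$, it plays as before, and gives the $j$-th copy of $P_{k-1}$ entry access to $g_j^*$. It does so by sampling the hybrids lazily and storing the values it has sampled.

To answer a query $c$, let $U=c\cup Z_1\cup\dots\cup Z_{j-1}$, and generate $h_1,\dots,h_{j-1}$ on the subsets of $U$, in this order. This is possible because, for $e\subseteq U$, the distribution $p_{i,e}$ depends only on earlier hybrids restricted to $U$. One query costs $\mathrm{poly}(\lambda a)$ decodings and queries to $f^*$. Over $r$ levels, the time is $2^{O(a_1)}\mathrm{poly}(\lambda a,W)$.

The analysis of Step 2 applies unchanged, since it already conditions on $h_1,\dots,h_{j-1}$. This proves Lemma 3.2. ∎

**Remark 3.1.** The only exponential step in a decoder is sampling a string with probability proportional to an efficiently computable weight. With an $\mathsf{NP}$ oracle, this can be done in polynomial time [JVV86], within the error allowed after Lemma 2.1. So if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $W_{k-1}\le\mathrm{poly}(\lambda a,W_k)$, and every target has a model of size $\mathrm{poly}(a,q,1/\varepsilon,W)$.

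## 4 Impossibilities

By Remark 3.1, a superpolynomial lower bound would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. We use the following assumption, where $0<\alpha<1$.

**Hypothesis $H_\alpha$.** For infinitely many $\ell$ there is a circuit $C(u,w)$ of size at most $\ell$ with the following property. Every circuit of size $2^{\ell^\alpha}$ disagrees with $\chi(u)=\mathbf 1[\exists w:C(u,w)=1]$ on more than a tenth of the inputs $u$.

By [GL89], this holds for some $\alpha$ if subexponentially secure one-way permutations exist. It holds for every $\alpha<1$ if some exponentially secure one-way permutation has circuits of nearly linear size.

**Theorem 4.1.** *Assume $H_\alpha$. In each case below there are a target and one distinguisher of size $\mathrm{poly}(a/\varepsilon)$ such that every implementation of an $\varepsilon$-indistinguishable model has size at least $S$.*

1. *For graphs, $q=3$, and a sequence $\varepsilon\to0$: $\;S=\exp(\varepsilon^{-2\alpha+o(1)})$.*
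2. *For every $r\ge1$, some constants $q$ and $\varepsilon>0$, and infinitely many $a$: $\;S=\exp(a^{\alpha2^{r-1}-o(1)})$.*
3. *For every $r\ge3$, $a=1$, some constant $q$, and a sequence $\varepsilon\to0$: $\;S=\exp(\varepsilon^{-\alpha2^r/24+o(1)})$.*

We use the quasilinear PCP theorem, combined with the standard linear-size gap reductions and padding.

**Theorem 4.2** ([BS08, Din07, PY91]). *There are constants $\beta_0>0$ and $\Delta$ such that a circuit of size at most $\ell$ can be mapped in polynomial time to each of the following. Here $K=\ell\,\mathrm{polylog}\,\ell$ is a power of two that depends only on $\ell$.*

*(a) A 3CNF formula with $K$ clauses and at most $K$ variables. It is satisfiable if the circuit is. Otherwise every assignment violates at least $\beta_0K$ clauses.*

*(b) An integer $c\le K$ and a graph with at most $K$ vertices, at most $K$ edges and degrees at most $\Delta$. Its maximum cut is at least $c$ if the circuit is satisfiable, and at most $c-\beta_0K$ otherwise.*

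### 4.1 A Model Must Play Games Well

A *game* has a constant number $t$ of independent uniform challenges, each a bit string. It has one prover for each set $I$ in a family of subsets of $[t]$. Prover $I$ sees the challenges indexed by $I$ and answers with $a$ bits. A randomized verifier sees all challenges and answers, and accepts or rejects. The *value* is the maximum acceptance probability over the provers' strategies. The *rank* is $\max|I|$.

A game of rank at most $r$ defines a distinguisher on $q=t+r-\min|I|$ vertices. Let $q'$ be the least power of two with $q'\ge q$. Read each vertex name as a *role* in $[q']$ followed by a string. The distinguisher rejects unless its $i$-th vertex $v_i$ has role $i$ for every $i$. The roles are right with probability $\pi\ge(q')^{-q}$, and in that case the strings are independent and uniform. The distinguisher then reads the challenges from $v_1,\dots,v_t$ and runs the verifier. As the answer of prover $I$, it uses the label of
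$$\{v_i:i\in I\}\cup\{v_{t+1},\dots,v_{t+r-|I|}\}.$$

Fixing $v_{t+1},\dots,v_q$ and all unused bits of the names turns any hypergraph into a strategy. Conversely, every strategy comes from a hypergraph, because different provers use different sets of roles. Hence $\max_fD(f)$ is $\pi$ times the value of the game.

**Lemma 4.3.** *Let $\chi$ be as in $H_\alpha$, and let $\beta\ge1/\mathrm{poly}(\ell)$. Let $\Gamma_u$ be games of rank at most $r-1$ that differ only in their verifiers. Suppose that the verifier and a threshold $\tau_u$ are computable from $u$ by circuits of size $\mathrm{poly}(\ell)$. Suppose also that $\Gamma_u$ has value at least $\tau_u$ if $\chi(u)=1$, and at most $\tau_u-\beta$ otherwise.*

*Then there are an $r$-uniform target, a distinguisher of size $\mathrm{poly}(\ell)$ on $t+r-\min|I|$ vertices, and $\varepsilon=\Theta(\beta)$, such that every $\varepsilon$-indistinguishable model requires size $2^{\ell^\alpha}/\mathrm{poly}(\ell)$.*

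*Proof.* Make $u$ an additional challenge, seen by every prover, and take the distinguisher of the resulting game. Let $s_f(u)$ be its acceptance probability on $f$, given $u$ and given that the roles are right. As above, $s_f(u)\le\mathrm{val}(\Gamma_u)$ for every $f$, and one hypergraph $f^*$ attains equality for all $u$.

Let $M$ be $\varepsilon$-indistinguishable from $f^*$, where $\varepsilon=(q')^{-q}\beta/40$. The nonnegative quantity $\mathrm{val}(\Gamma_u)-s_M(u)$ has mean at most $\beta/40$. It therefore exceeds $\beta/2$ for at most a $1/20$ fraction of the inputs $u$.

Given $u$, estimate $s_M(u)$ to within $\beta/5$, with failure probability $1/20$. This takes $O(\beta^{-2})$ trials, each with a fresh seed for the implementation. Output $1$ if the estimate exceeds $\tau_u-3\beta/4$. This computes $\chi$ with error at most $1/10$ on a uniform input. After fixing the coins, we get a circuit whose size is $\mathrm{poly}(\ell)$ times that of the implementation. ∎

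### 4.2 Three Vertices Require Exponential Overhead

*Proof of Theorem 4.1, part 1.* Apply Theorem 4.2(b) to $C(u,\cdot)$, rounding $\Delta$ up to a power of two. Let $A$ be half the signed edge–vertex incidence matrix of the graph, padded with zeros to size $K\times K$. For $x\in\{\pm1\}^K$, the vector $Ax$ lies in $\{0,\pm1\}^K$, and $\|Ax\|_2^2$ is the size of the cut defined by $x$.

Let $\eta=\beta_0/20$, and let $G$ be a uniformly random $K'\times K$ sign matrix. For $z\in\{0,\pm1\}^K$, the mean of $\|Gz\|_1/K'$ is the mean absolute value of a sum of $\|z\|_2^2$ random signs. This is $\sqrt{2/\pi}\,\|z\|_2+O(1)$, where $\pi$ has its usual meaning in this proof.

Changing one entry of $G$ changes $\|Gz\|_1/K'$ by at most $2/K'$. By McDiarmid's inequality, a deviation of $\eta\sqrt K$ has probability at most $2\exp(-\eta^2K'/2)$. Take a union bound over the $3^K$ vectors $z$. For large $K$, we can then fix a power of two $K'=\Theta(K)$ with $K'\ge K$, and a matrix $G$, such that
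$$\Big|\|Gz\|_1/K'-\sqrt{2/\pi}\,\|z\|_2\Big|\le2\eta\sqrt K\qquad\text{for all }z\in\{0,\pm1\}^K.\tag{4}$$
The matrix $G$ does not depend on $u$.

Let $H=GA/\Delta$, padded with zero columns to size $K'\times K'$. Its entries lie in $[-1,1]$. The game $\Gamma_u$ has two challenges $i,j\in[K']$. One prover sees $i$ and answers with a sign $x_i$. The other sees $j$ and answers with a sign $y_j$. The verifier accepts with probability $(1+H_{ji}x_iy_j)/2$. Optimizing over $y$ gives
$$\mathrm{val}(\Gamma_u)=\frac12+\frac1{2\Delta K'}\max_x\frac{\|GAx\|_1}{K'}.$$

If $\chi(u)=1$, then $\max_x\|Ax\|_2\ge\sqrt c$. Otherwise it is at most $\sqrt{c-\beta_0K}\le\sqrt c-\beta_0\sqrt K/2$. By (4), the two cases are separated, at a threshold computable from $c$, by a gap of
$$\frac{\big(\beta_0/\sqrt{2\pi}-4\eta\big)\sqrt K}{2\Delta K'}=\Theta(K^{-1/2}).$$

Apply Lemma 4.3 with $t=r=2$ and $\min|I|=1$. It gives $q=3$ and $\varepsilon=\Theta(K^{-1/2})$, so $\ell=\varepsilon^{-2+o(1)}$. ∎

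### 4.3 Every Squaring Is Necessary

We show that provers of rank $k$, each answering with a few polynomials of degree less than $d$, can commit to a polynomial of degree less than $d^{2^k}$. Let $\mathbb F$ be a field of characteristic two with $|\mathbb F|\ge4d^{2^k}$.

We use the bivariate testing theorem of Polishchuk and Spielman [PS94]. For $x,y\in\mathbb F$, let $p_x$ and $p'_y$ be univariate polynomials of degree less than $d'$, and put $\eta=\Pr_{x,y}[p_x(y)\ne p'_y(x)]$. The theorem states that if $\eta<\delta^2$ and $|\mathbb F|>2\delta|\mathbb F|+2(d'-1)$, then some polynomial $P$ with both individual degrees less than $d'$ satisfies $P(x,y)=p_x(y)=p'_y(x)$ on all but a $2\delta^2$ fraction of the pairs.

Consequently, when $|\mathbb F|\ge4d'$, some such $P$ satisfies
$$\Pr_y\big[p'_y\ne P(\cdot,y)\big]\le16\eta.\tag{5}$$
This is trivial if $\eta\ge1/16$. Otherwise, let $\delta$ decrease to $\sqrt\eta$, and use the fact that distinct polynomials of degree less than $d'$ differ on more than $3/4$ of $\mathbb F$.

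The challenges are $x_1,y_1,\dots,x_k,y_k\in\mathbb F$. A *table* is indexed by a subset of the challenges. For each value of these challenges, it holds a polynomial of degree less than $d$. A *comparison* evaluates the current entries of two tables, each at some point, and fails if the results differ. It *involves* the challenges that index the two tables or determine the points.

**Lemma 4.4.** *There are formats for a commitment $\mathsf C$ and an opening $\mathsf O$, each consisting of at most $4^k$ tables, and procedures $\mathrm{Check}(\mathsf C)$ and $\mathrm{Read}(\mathsf C,\mathsf O,z)$ for $z\in\mathbb F$. Each procedure makes $O_k(1)$ comparisons and fails if one of them fails. $\mathrm{Read}$ also has an output, which is the value of an unindexed table at a power of $z$. The following properties hold.*

1. *(Locality) Tables of $\mathsf C$ are indexed by at most $k$ challenges, and tables of $\mathsf O$ by at most $k-1$. A comparison involves at most $k+1$ challenges in $\mathrm{Check}$, and at most $k$ in $\mathrm{Read}$.*
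2. *(Completeness) Every polynomial $p$ of degree less than $d^{2^k}$ has a commitment, and an opening for each $z$, such that neither procedure ever fails and the output is $p(z)$.*
3. *(Binding) Every $\mathsf C$ determines a polynomial $p_{\mathsf C}$ of degree less than $d^{2^k}$ such that, for all $\mathsf O$ and $z$,*
$$\mathbf 1[\text{output}\ne p_{\mathsf C}(z)]\le108^k\big(\Pr[\mathrm{Check}\text{ fails}]+\Pr[\mathrm{Read}\text{ fails}]\big).$$

*Proof.* For $k=0$, the commitment is the polynomial itself and the opening is empty. There are no comparisons, and the output is $p(z)$.

Let $k\ge1$, and write $d'=d^{2^{k-1}}$, $x=x_k$ and $y=y_k$. A polynomial $p$ of degree less than $(d')^2$ can be written as $p(z)=P(z,z^{d'})$, where $P$ has individual degrees less than $d'$. We describe the formats through their honest contents. All components are of level $k-1$, and a family of tables indexed by $x$ or $y$ counts as one table with a larger index set.

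The commitment consists of:

- for each $x$, a commitment $\mathsf R_x$ to $P(x,\cdot)$;
- for each $y$, a commitment $\mathsf S_y$ to $P(\cdot,y)$;
- for each $(x,y)$, an opening $\mathsf U_{x,y}$ of $\mathsf R_x$ at $y$ and an opening $\mathsf U'_{x,y}$ of $\mathsf S_y$ at $x$.

$\mathrm{Check}$ runs $\mathrm{Check}(\mathsf R_x)$, $\mathrm{Check}(\mathsf S_y)$, $\mathrm{Read}(\mathsf R_x,\mathsf U_{x,y},y)$ and $\mathrm{Read}(\mathsf S_y,\mathsf U'_{x,y},x)$, and compares the two outputs.

The opening at $z$ consists of:

- a commitment $\mathsf Q$ to $P(z,\cdot)$, and an opening $\mathsf O_*$ of $\mathsf Q$ at $z^{d'}$;
- for each $y$, an opening $\mathsf O_y$ of $\mathsf Q$ at $y$ and an opening $\mathsf O'_y$ of $\mathsf S_y$ at $z$.

$\mathrm{Read}$ runs $\mathrm{Check}(\mathsf Q)$, $\mathrm{Read}(\mathsf Q,\mathsf O_y,y)$ and $\mathrm{Read}(\mathsf S_y,\mathsf O'_y,z)$, and compares the two outputs. It then runs $\mathrm{Read}(\mathsf Q,\mathsf O_*,z^{d'})$ and returns that output. All subroutines share the lower-level challenges.

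Completeness, the number of tables and the form of the output follow directly by induction.

*Locality.* A table of the commitment has at most $\max\{1+(k-1),\,2+(k-2)\}=k$ indices. A table of the opening has at most $\max\{k-1,\,1+(k-2)\}=k-1$. For $k=1$ the second terms do not arise, since openings of level $0$ are empty.

Inherited comparisons involve at most $\max\{1+k,\,2+(k-1)\}=k+1$ challenges in $\mathrm{Check}$, and at most $\max\{k,\,1+(k-1)\}=k$ in $\mathrm{Read}$. Outputs do not depend on lower-level challenges. So the new comparison involves only $x,y$ in $\mathrm{Check}$, and only $y$ in $\mathrm{Read}$.

*Binding.* Let the tables be arbitrary, let $L=108^{k-1}$, and let $\rho$ be the failure probability of $\mathrm{Check}$. Put $p_x=p_{\mathsf R_x}$ and $p'_y=p_{\mathsf S_y}$. Apply the induction hypothesis for each fixed $(x,y)$ and average. The two outputs in $\mathrm{Check}$ differ from $p_x(y)$ and $p'_y(x)$, respectively, with probability at most $2L\rho$ each. They differ from each other with probability at most $\rho$. Thus $\eta\le5L\rho$, and (5) gives a polynomial $P$ with
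$$\Pr_y\big[p'_y\ne P(\cdot,y)\big]\le80L\rho.$$
Define $p_{\mathsf C}(z)=P(z,z^{d'})$.

Now fix $\mathsf O$ and $z$, and let $\rho'$ be the failure probability of $\mathrm{Read}$. We may assume $108L(\rho+\rho')<1$. The two outputs compared in $\mathrm{Read}$ differ from $p_{\mathsf Q}(y)$ and $p'_y(z)$ with probabilities at most $2L\rho'$ and $L(\rho+\rho')$, respectively. They differ from each other with probability at most $\rho'$. Hence
$$\Pr_y\big[p_{\mathsf Q}(y)\ne P(z,y)\big]\le81L(\rho+\rho')<3/4,$$
and so $p_{\mathsf Q}=P(z,\cdot)$. Since $2L\rho'<1$, the induction hypothesis shows that the final output is $p_{\mathsf Q}(z^{d'})=p_{\mathsf C}(z)$. ∎

**Lemma 4.5.** *Fix $k\ge0$. A circuit of size at most $\ell$ can be mapped in polynomial time to a game of rank at most $k$ with answer length $a=\ell^{1/2^k+o(1)}$. The value is $1$ if the circuit is satisfiable, and $1-\Omega_k(1)$ otherwise.*

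*Proof.* Take the formula of Theorem 4.2(a). Let $d=\lceil K^{1/2^k}\rceil$, take the smallest admissible field, and identify the variables with distinct field elements. A polynomial $p$ encodes the assignment in which $z$ is true when $p(z)\ne0$. By interpolation, every assignment has an encoding of degree less than $d^{2^k}$.

Add one challenge, which selects a clause. The provers hold a commitment $\mathsf C$ and, for each clause, openings at its three variables. Tables with the same index set belong to the same prover. The rank is at most $k$, and $a=O_k(d\log|\mathbb F|)$.

The verifier runs $\mathrm{Check}$ and the three instances of $\mathrm{Read}$. It accepts if nothing fails and the outputs satisfy the clause. If the formula is satisfiable, the value is $1$.

If the verifier rejects with probability $\rho$, each output is wrong for at most a $2\cdot108^k\rho$ fraction of the clauses. So $p_{\mathsf C}$ violates at most a $(1+6\cdot108^k)\rho$ fraction of them. For an unsatisfiable circuit, this fraction is at least $\beta_0$. ∎

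**Lemma 4.6.** *Fix $k\ge0$. A circuit of size at most $\ell$ can be mapped in polynomial time to a game of rank at most $k+2$ with one-bit answers. The value is $1$ if the circuit is satisfiable, and at most $1-\ell^{-3/2^k-o(1)}$ otherwise.*

*Proof.* The verifier of Lemma 4.5 tests $O_k(1)$ conditions, namely the comparisons and the clause. Each involves at most $k+1$ challenges. Each is computed from the answer bits by a circuit of fan-in two with $\tilde O(d)$ gates, whose constants depend on those challenges.

Number the wires of these circuits by $[s]$, where $s=\tilde O(d)$ is a power of two. For an input wire $w$, let $J(w)$ be the index set of its table. For any other wire, let $J(w)$ be the set of challenges involved in its condition.

Add three challenges $w_1,w_2,w_3\in[s]$. For each $i$, take the value of wire $w_i$ from the prover who sees $w_i$ and the challenges in $J(w_i)$. Reject in any of the following cases:

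- two of the three wires coincide and receive different values;
- $w_1$ is an output wire and receives $0$;
- $w_3$ leaves a gate whose inputs are among $w_1,w_2$, and the values violate that gate.

A perfect strategy for the old game gives one for the new game, since the true value of $w$ depends only on the challenges in $J(w)$.

Conversely, the answers given for $w_1$ on input wires define a strategy for the old game. Whenever that strategy loses, either the three copies disagree on some wire, or a gate is violated, or an output is $0$. So some triple of wires causes rejection. For an unsatisfiable circuit, the rejection probability is therefore $\Omega_k(s^{-3})$. ∎

*Proof of Theorem 4.1, parts 2 and 3.* For part 2, apply Lemma 4.5 to $C(u,\cdot)$ with $k=r-1$, and then Lemma 4.3 with $\tau_u=1$. The error $\varepsilon$ is a constant, and $\ell=a^{2^{r-1}-o(1)}$. For part 3, use Lemma 4.6 with $k=r-3$ instead. Then $\ell=\varepsilon^{-2^{r-3}/3+o(1)}$. ∎

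### 4.4 Learning from the Auditor Alone Costs One More Squaring

A learner must at least write down its model. So part 2 of Theorem 4.1 shows that our learner with entry access has the optimal exponent of $a$. The learner that uses only the auditor is also optimal in its setting. Here we assume the randomized ETH: deciding satisfiability of a 3CNF formula with $\ell$ clauses requires randomized time $2^{\Omega(\ell)}$ [IPZ01].

**Theorem 4.7.** *Fix $r\ge1$. For constant error parameters, each of the following tasks can be solved in randomized time $\exp(O(a^{2^r}))\cdot\mathrm{poly}(W)$.*

1. *Learning an $r$-uniform hypergraph with $a$-bit labels against size-$W$ distinguishers on a constant number of vertices, when the target is seen only through a $\mathrm{poly}(W)$-time auditor.*
2. *Approximating the value of a game of rank $r$ with $a$-bit answers and a verifier of size $W$.*

*Under the randomized ETH, for suitable constants and every $\eta>0$, neither task can be solved in time $\exp(a^{2^r-\eta})\cdot\mathrm{poly}(W)$.*

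*Proof.* The first upper bound is Theorem 3.1. For the second, run the player of Lemma 3.2 against the adversary who always names the distinguisher $D$ of the game. At a random round $t$, the nonnegative quantity $\max_fD(f)-D(M_t)$ has mean at most $\gamma/2$. Take $\gamma$ to be a small constant, estimate $D(M_t)$ by sampling, and divide by the probability $\pi$ that the roles are right.

Lemma 4.5 with $k=r$ gives the second lower bound, since $\ell=a^{2^r-o(1)}$.

For the first lower bound, let $\mathcal D=\{D\}$, where $D$ comes from the same game. If the formula is satisfiable, let $f^*$ be a perfect strategy. Then $D(f^*)=\pi$ is known, and no model does better. So we can run an auditor without knowing $f^*$: it estimates $D(M)$, outputs $D$ if the estimate is below $\pi-3\varepsilon/4$, and passes otherwise.

Run the learner with this auditor for its allotted time, and estimate $D(M)$ for its output $M$. If the formula is satisfiable, then $D(M)\ge\pi-2\varepsilon$ with high probability. Otherwise every model has $D(M)\le\pi(1-\Omega(1))$. For a small constant $\varepsilon$, this decides satisfiability. ∎

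## References

[AIM14] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014.

[AKK99] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.

[AT10] T. Austin, T. Tao. Testability and repair of hereditary hypergraph properties. Random Structures & Algorithms, 2010.

[AW09] S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. ACM TOCT, 2009.

[BGGLT19] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness. SODA 2019.

[BS08] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SICOMP, 2008.

[CCL18] Y.-H. Chen, K.-M. Chung, J.-J. Liao. On the complexity of simulating auxiliary input. EUROCRYPT 2018.

[CF12] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. GAFA, 2012.

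[CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[CS26] G. Carenini, C. Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.

[Din07] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[DKRRY21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.

[DT26] C. Dwork, P. Tankala. Supersimulators. FOCS 2026.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[FP26] G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390.

[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

[GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.

[GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

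[HLR23] L. Hu, I. Livni-Navon, O. Reingold. Generative models of huge objects. CCC 2023. arXiv:2302.12823.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[JP14] D. Jetchev, K. Pietrzak. How to fake auxiliary input. TCC 2014.

[JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science, 1986.

[KM15] M. Karpinski, R. Markó. Explicit bounds for nondeterministically testable hypergraph parameters. Preprint, 2015.

[MPV25] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC 2025.

[MS08] C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. SODA 2008.

[MS19] G. Moshkovitz, A. Shapira. A tight bound for hypergraph regularity. GAFA, 2019.

[PS94] A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. STOC 1994.

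[PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[VZ13] S. Vadhan, C. J. Zheng. A uniform min-max theorem with applications in cryptography. CRYPTO 2013.
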